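# Polynomial-Time Sampling of Balanced Redistricting Plans with Nested Administrative Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble analysis of a redistricting plan requires samples from a stated distribution on population-balanced plans. Published polynomial-time guarantees need either a fixed number of districts or a map with very small separators. We remove both restrictions for the boundary-preserving distribution of McCartan and Imai, provided that the administrative units are nested with bounded branching and logarithmic depth. The graph, the populations, the number of districts and the population tolerance are arbitrary. For every fixed compactness parameter $\rho\ge0$, including the uniform case $\rho=0$, we sample approximately and estimate tail probabilities to small relative error in polynomial time. For the default $\rho=1$, the samples and probabilities are exact. On a general hierarchy, the running time is exponential in a single parameter, which we call the width. Under the randomized exponential time hypothesis, this dependence is optimal.

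## 1 Introduction

Courts and researchers judge a districting plan by its position within an ensemble of alternatives. McCartan and Imai (2023) ask three things of an algorithm that generates such an ensemble. It should scale to large maps with many districts, it should respect rules on population, compactness and administrative boundaries, and it should sample from a specified target. Their Sequential Monte Carlo (SMC) algorithm converges as the number of particles grows. They note that it deteriorates when there are many districts or when the compactness parameter $\rho$ is far from one. This leaves open whether any algorithm provably meets the three requirements at once.

The samplers used in practice have no such guarantee. Markov chains built on spanning trees (DeFord et al., 2021; Autry et al., 2021; Akitaya et al., 2026) lack general mixing bounds, and recombination can take exponentially long to mix (Charikar et al., 2022). O'Sullivan et al. (2026) substantially improve SMC, but their guarantees are asymptotic. They report heavy degradation for $\rho$ outside roughly $[0.7,1.3]$.

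Algorithms with proven running times cover special maps. Cannon et al. (2024) sample the case $\rho=1$ on grids in time polynomial in the size of the map but exponential in the number of districts. The methods of Cohen-Addad et al. (2020) and Frieze and Pegden (2023) are exponential in the branchwidth or bandwidth of the map. For a square grid, both grow like the square root of the number of precincts. Without some restriction, the problem is intractable (Najt et al., 2019).

We show that the administrative boundary constraint can supply this restriction. McCartan and Imai (Section 4.5) extend their target to any number of nested administrative levels. We attach a *width* $W$ to such a hierarchy and sample the target, for every fixed $\rho\ge0$, in time polynomial in $2^W$ and the total population (Theorem 1). A hierarchy on $m$ precincts with bounded branching and depth $O(\log m)$ has $W=O(\log m)$. The running time is then polynomial on every graph, with a degree that does not depend on the number of districts. A matching lower bound shows that width is the right parameter (Theorem 2).

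The algorithm rests on one observation. In a spanning tree that respects the hierarchy, the subtree below a precinct can divide only those units that contain the precinct. Hence at most $m2^W$ regions can occur as subtrees, however many districts they contain. We assemble plans from these regions, starting with single precincts.

The result is theoretical, and its polynomials have high degree. A hierarchy consisting only of counties and precincts is wide, and Theorem 2 excludes a worst-case guarantee for it. Intermediate units can be inserted to reduce the width, but doing so changes the target.

Section 2 describes the setting, and Section 3 states the main result. Section 4 presents the algorithm, and Section 5 gives the lower bounds. All proofs are in the appendices.

## 2 Nested Administrative Boundaries

### 2.1 Background

Many states ask that districts divide few counties, municipalities and wards. McCartan and Imai, and independently Autry et al. (2021), enforce this by drawing a spanning tree inside each unit and then joining these trees level by level. Cutting such a tree into $n$ districts creates at most $n-1$ splits at each level.

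Deep hierarchies are already used as a computational device. Autry et al. propose fixing the number of subunits per unit and adding levels as the map grows, which makes each step of their chain cheap. Chuang et al. (2024) build hierarchies by repeatedly merging pairs of nodes. Neither paper bounds the number of steps needed to reach the target.

### 2.2 The Role of the Number of Districts

Consider the $2^h\times2^h$ grid, with the dyadic squares as units. The Hilbert curve is a spanning path that visits each unit consecutively. Cutting it gives a plan in which every district is within one precinct's population of the ideal, so balanced plans exist under mild conditions.

There can also be exponentially many of them. With equal populations and $n=2\cdot4^j$ districts, where $j<h$, halving each of $4^j$ squares in either direction gives $2^{n/2}$ plans. Enumeration is therefore too slow. The grid has branchwidth of order $\sqrt m$, so the separator methods above are also too slow. In this example, the quantity that governs our running time is $2^W=m^{3/2}$.

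## 3 Sampling Balanced and Nested Districts

### 3.1 The Setup

Let $G=(V,E)$ be a simple connected graph on $V=\{1,\dots,m\}$, with $m\ge2$. A *hierarchy* $\mathcal H$ is a collection of nonempty connected vertex sets, called *units*, that includes $V$ and all singletons. Any two units are either disjoint or contained one in the other. The *children* of a unit $U$ are the maximal units properly inside it, and $b(U)$ is their number. The *width* of $\mathcal H$ is

$$
W=\max_{v\in V}\ \sum_{U\ni v,\ |U|>1}\bigl(b(U)-1\bigr).
$$

Descending from $V$ through largest children shows that $m\le 2^W$.

A spanning tree of $G[X]$ is *nested* if $X\cap U$ is connected in the tree, or empty, for every unit $U$. The *level* of an edge is the smallest unit containing both of its ends. For a nonsingleton unit $U$ meeting $X$, let $Q_U(X)$ be the multigraph whose vertices are the children of $U$ that meet $X$ and whose edges are the edges of $G[X]$ of level $U$.

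By induction up the hierarchy, a nested tree is exactly a choice of one spanning tree in each $Q_U(X)$. Writing $\tau$ for the number of spanning trees, the number of nested trees on $X$ is therefore

$$
\tau_\eta(X)=\prod_U\tau(Q_U(X)). \tag{1}
$$

This formula appears in McCartan and Imai (2023) and Autry et al. (2021).

A *nested forest* is obtained by deleting edges from a nested spanning tree of $G$. Its components form a *nested plan* $\xi$, an unlabeled partition of $V$ into districts. Put $\tau_\eta(\xi)=\prod_{X\in\xi}\tau_\eta(X)$. Fix a partition of $V$ into units, called *counties*. The number of splits, $\operatorname{spl}(\xi)$, is the sum over counties of one less than the number of districts meeting the county.

**Lemma 1.**

(a) *A nested plan $\xi$ arises from exactly $\tau_\eta(\xi)$ nested forests.*

(b) *A partition is a nested plan if and only if it can be produced by repeatedly choosing a nested tree on the unassigned region and cutting off one side of an edge.*

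(c) *If $\xi$ is obtained by deleting edges from a nested spanning tree, then $\operatorname{spl}(\xi)$ is the number of deleted edges that lie within a county.*

By part (b), the nested plans are those generated by the boundary-preserving splitting procedure of McCartan and Imai, before the population check. Some plans with at most $n-1$ splits are not nested, and Theorem 2(c) shows that the difference matters. O'Sullivan et al. (2026) also discuss the range of hierarchical splitting.

### 3.2 The Target Distribution

Each vertex carries a vector $a(v)$ of $r$ nonnegative integer attributes, the first being its population. Write $a(X)=\sum_{v\in X}a(v)$, and let $M\ge1$ bound the coordinates of $a(V)$. A function $s$ from attribute vectors to $\{0,1\}$ records whether a district counts as a seat for a given party. The *tally* of a plan is

$$
t(\xi)=\Bigl(|\xi|,\ \sum_{X\in\xi}s(a(X)),\ \operatorname{spl}(\xi)\Bigr).
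$$

Given tables $\phi$ and $\phi_0$ of nonnegative rational weights, the target is

$$
\pi(\xi)=\frac1Z\,e^{-J(\xi)}\,\tau_\eta(\xi)^\rho\,\mathbf 1\{\xi\text{ nested}\},
\qquad
e^{-J(\xi)}=\phi_0(t(\xi))\prod_{X\in\xi}\phi(a(X)). \tag{2}
$$

Zeros in the tables impose hard constraints. Zeros of $\phi_0$ fix the number of districts $n$ and can lower the cap of $n-1$ splits. Zeros of $\phi$ impose any population tolerance, including exact equality. The table $\phi$ can also express rules on minority population shares, incumbent pairings and population moments of inertia. These constraints may be arbitrarily strong. Scores that depend on district perimeters are not covered.

### 3.3 Width and Tractability

**Theorem 1.** *Fix $r$ and a rational $\rho\ge0$. There is an algorithm that, given any graph, hierarchy, attributes and tables, and given $\varepsilon\in(0,1)$, decides whether $Z>0$. If $Z>0$, it does the following.*

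(a) *It outputs a plan whose law is within total variation distance $\varepsilon$ of $\pi$.*

(b) *It estimates $Z$, or the probability that $t(\xi)$ lies in any given set, to within a factor $1\pm\varepsilon$ with probability at least $3/4$.*

*The running time is polynomial in $2^W$, $M$, $1/\varepsilon$ and the length of the tables.*

(c) *If $\rho=1$, then $Z$ and the law of $t(\xi)$ are computed exactly in deterministic polynomial time, and exact samples are drawn in expected polynomial time.*

Because the error in (b) is relative, the theorem covers exponentially small $p$-values for the number of seats.

## 4 The Proposed Algorithm

The algorithm lists the regions that can lie below a vertex of a nested tree. It records how each region can be assembled from two smaller ones, and it keeps a separate set of particles for each region. It never enumerates the regions left over after several districts are removed, of which there can be exponentially many.

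### 4.1 The Joining Procedure

A *piece* is a pair $(A,v)$ with $v\in A\subseteq V$ such that every unit meeting both $A$ and $V\setminus A$ contains $v$. We call $v$ its *root*.

**Lemma 2.**

(a) *There are at most $m2^W$ pieces, and they can be listed in time polynomial in $2^W$.*

(b) *If $T$ is a nested spanning tree and $A$ consists of $v$ and some components of $T-v$, then $(A,v)$ is a piece.*

(c) *Let $(A',v)$ and $(A'',u)$ be pieces with $A'\cap A''=\varnothing$ and $vu\in E$. Joining any nested trees on $A'$ and $A''$ by the edge $vu$ gives a nested tree on $A'\cup A''$.*

Every spanning tree $T$ has a canonical *decomposition*. Start from $(V,1)$. Given $(A,v)$ with $|A|>1$, let $A''$ be the component of $T[A]-v$ that contains the largest vertex of $A\setminus\{v\}$. Let $u\in A''$ be the neighbor of $v$ in $T$. Replace $(A,v)$ by $(A\setminus A'',v)$ and $(A'',u)$, and continue down to single vertices.

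Each set that appears consists of its root and some components of $T$ minus that root. By Lemma 2(b), the decomposition of a nested tree uses only pieces. Recursions over rooted subsets are classical (Dreyfus and Wagner, 1971) and ordinarily have exponentially many states. Lemma 2 is what makes this one small.

### 4.2 Counting Each Forest Once

Counting spanning trees with $n-1$ marked edges would give the wrong target, since a forest can be completed to a tree in many ways. We therefore single out one completion. Order the edges so that those whose levels have fewer vertices come first. For a forest $F$, let $T(F)$ be the spanning tree obtained by scanning the edges in order and adding each one that creates no cycle.

**Lemma 3.**

(a) *A spanning tree $T\supseteq F$ equals $T(F)$ if and only if every $e\in T\setminus F$ is the first edge of $G$ that joins the two components of $T-e$.*

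(b) *If $F$ is nested, then so is $T(F)$.*

The test in (a) depends only on the edge and the vertex set on one side of it. It can therefore be applied when two pieces are joined.

We encode a plan by its *word*. At each vertex of a district $X$, the word has the letter $(\min X,a(X))$. At an extra position $0$, it has the letter $t(\xi)$. The letter $(\ell,\alpha)$ at position $v$ has weight $\phi(\alpha)$ if $\ell=v$ and weight $1$ otherwise. The letter $t$ at position $0$ has weight $\phi_0(t)$. The weight $w(x)$ of a word or partial word $x$ is the product of the weights of its letters. The word of $\xi$ thus has weight $e^{-J(\xi)}$.

Let $\mathcal L$ be a list of pieces that includes $(V,1)$ and every $(\{v\},v)$. We generate words by a grammar with symbols

$$
g=(A,v,\sigma,p,c,t),\qquad (A,v)\in\mathcal L.
$$

Here $\sigma=(\ell,\alpha)$ is the letter proposed for the unfinished district containing $v$. The vector $p$ holds the attributes that this district has collected so far, and $c\in\{0,1\}$ records whether it contains $\ell$. The vector $t\in\{0,\dots,m\}^3$ is a running tally. Both $p$ and $\alpha$ range over $\{0,\dots,M\}^r$. The *scope* of $g$ is $A$, and $g$ is *closable* if $c=1$ and $p=\alpha$.

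The only symbols with scope $\{v\}$ are the *terminals*

$$
(\{v\},v,(\ell,\alpha),a(v),\mathbf 1\{\ell=v\},0),\qquad \ell\le v,
$$

each of which writes its letter at position $v$. There is also a terminal with scope $\{0\}$ for each tally, and a start symbol with scope $V\cup\{0\}$.

To define the rules, take $g'=(A',v,\sigma',p',c',t')$ and $g''=(A'',u,\sigma'',p'',c'',t'')$ with disjoint scopes and $vu\in E$. Put $A=A'\cup A''$. Require that $(A,v)\in\mathcal L$ and that $A''$ contain the largest vertex of $A\setminus\{v\}$.

- **Keep the edge.** If $\sigma'=\sigma''$, include the rule
$$(A,v,\sigma',p'+p'',c'+c'',t'+t'')\to(g',g'').$$
- **Cut the edge.** If $g''$ is closable and $vu$ is the first edge of $G$ leaving $A''$, include the rule
$$\bigl(A,v,\sigma',p',c',\,t'+t''+(1,s(p''),\mathbf 1\{vu\text{ lies within a county}\})\bigr)\to(g',g'').$$

Finally, for each closable $g=(V,1,\sigma,p,c,t)$, the start symbol has a rule producing $g$ and the terminal for the tally $t+(1,s(p),0)$. Rules with an entry out of range are omitted.

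A *derivation* of a symbol is a binary tree of rules that expands it into terminals. Let $f_g(x)$ be the number of derivations of $g$ that write the word $x$. The total number $R$ of symbols and rules is at most $|\mathcal L|^2(mM)^{O(r)}$.

**Proposition 1.** *Derivations of the start symbol are in bijection with the nested forests $F$ for which the decomposition of $T(F)$ uses only pieces in $\mathcal L$. The derivation corresponding to $F$ writes the word of its plan. In particular, if $\mathcal L$ contains all pieces, then the word of each nested plan $\xi$ has exactly $\tau_\eta(\xi)$ derivations, and no other word has any.*

We now delete the terminals of weight zero, followed by all symbols that have no derivation and all rules that use them. When $\mathcal L$ contains all pieces, the start symbol survives exactly when $Z>0$.

### 4.3 Sequential Monte Carlo

It remains to draw a word of the start symbol with probability proportional to $w(x)f(x)^\rho$. For $\rho=1$, this is ordinary dynamic programming. For $\rho=0$, it is the problem of sampling from an ambiguous grammar, which Meel and de Colnet (2026) solved.

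We use a divide-and-conquer particle system (Lindsten et al., 2017). Its analysis follows the argument of Meel and de Colnet, which substitutes one subderivation for another. For $\rho=0$, an estimator of this kind and its second moment bound appear in *A simple unbiased estimator for #CFG and #DNNF* (2026). This step is a tool here, and we prove the version we need for all $\rho\ge0$ in Appendix B.

**Algorithm 1.** *Input:* the grammar, $\rho$, and a number of particles $S$.

1. For each terminal $g$, store $S$ copies of its letter and set $\hat Z_g$ to the weight of that letter.
2. Visit the other symbols $g$ in order of increasing scope size.
   - For each rule $g\to(g',g'')$ and each of the $S^2$ pairs of particles $x'$ of $g'$ and $x''$ of $g''$, form the candidate $x=(x',x'')$ with weight
   $$\frac{\hat Z_{g'}\hat Z_{g''}}{S^2}\left(\frac{f_g(x)}{f_{g'}(x')f_{g''}(x'')}\right)^{\rho-1}.$$
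   - Set $\hat Z_g$ to the total weight of the candidates.
   - Draw the $S$ particles of $g$ independently from the candidates, in proportion to their weights.
3. Return the first particle of the start symbol and its estimate $\hat Z$.

For a given $x$, the value $f_g(x)$ is found in $O(R)$ operations by summing products over rules from the bottom up. The algorithm therefore takes $O(R^2S^2)$ arithmetic operations.

**Proposition 2.** *Let $Z=\sum_x w(x)f(x)^\rho$, summed over the derivable words of the start symbol, and let $\pi$ be the corresponding law. For $\varepsilon\in(0,1)$, put $K=1$ if $\rho\le1$ and $K=(2R/\varepsilon)^{\rho^2-1}$ if $\rho>1$. If $S\ge2mK/\varepsilon$, then the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$, and*

$$
\mathbb E\,|\hat Z/Z-1|\le2\sqrt\varepsilon .
$$

*If $\rho=1$ and $S=1$, then $\hat Z=Z$ and the output has law exactly $\pi$.*

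### 4.4 Wide Hierarchies and Additional Splits

On a particular map, many pieces never occur, and the algorithm need not list them. For maps of bounded degree, this reduces the problem with any number of districts to listing the plans with two.

**Proposition 3.** *Suppose that $G$ has maximum degree $\Delta$ and has $B$ nested two-district plans, with no population constraint. Then Theorem 1 holds with $m(2B+1)^\Delta$ in place of $2^W$.*

A wide hierarchy can also be refined into a narrow one while keeping any given plan admissible.

**Proposition 4.** *Suppose that each vertex lies in at most $h$ nonsingleton units and that each unit is adjacent to at most $\Delta$ of its siblings. Every nested plan is also nested for some hierarchy $\mathcal H'\supseteq\mathcal H$ of width at most $h(2\Delta\ln m+1)$.*

McCartan and Imai point out that their cap of $n-1$ splits cannot be moved in either direction. The table $\phi_0$ lowers it, and a different list $\mathcal L$ lifts it. Call a set $A$ *$L$-simple* if $V$ can be partitioned into at most $L$ units, each inside or outside $A$. Let $\tau_L(\xi)$ count the spanning forests $F$ with components $\xi$, nested or not, for which every set in the decomposition of $T(F)$ is $L$-simple. This count depends on the chosen vertex and edge orders.

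**Proposition 5.** *For nested $\xi$, we have $\tau_\eta(\xi)\le\tau_{W+1}(\xi)$. For every $\xi$, the count $\tau_L(\xi)$ is nondecreasing in $L$, and $\tau_m(\xi)=\prod_{X\in\xi}\tau(G[X])$. For $L\ge W+1$, Theorem 1 holds for the target proportional to $e^{-J}\tau_L^\rho\,\mathbf 1\{\tau_L>0\}$, with $2^L$ in place of $2^W$ and with the split count omitted from the tally.*

These targets lead from the nested distribution to the unrestricted one, and they remain tractable while $L=O(\log m)$.

## 5 The Limits of Efficient Sampling

Theorem 1 is exponential in $W$, is approximate when $\rho\ne1$, and concerns nested plans. The next result gives an obstruction for each of these features. The *shape* of a hierarchy is its rooted tree of units.

**Theorem 2.**

(a) *Take any shape of width $W$ and any 3-CNF formula with $N$ variables and $N'$ clauses, where $3(N+N')\le W$. In polynomial time, one can construct a map with a hierarchy of this shape and total population $O(W^2)$ that has an exactly balanced nested plan with $2N$ districts if and only if the formula is satisfiable.*

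(b) *For $\rho=0$, computing $Z$ exactly is #P-hard, even when $W=O(\log m)$ and $M$ is polynomial in $m$.*

(c) *Suppose that nestedness is weakened to the requirements that each district meet each unit in a connected set and that each level have at most $n-1$ splits. Then deciding whether an exactly balanced plan exists is NP-hard, even for complete binary hierarchies and polynomial $M$.*

The randomized exponential time hypothesis, together with the sparsification lemma (Impagliazzo et al., 2001), rules out deciding 3-SAT in randomized time $2^{o(N+N')}$. A sampler decides feasibility, since one can run it for its allotted time and check the output.

Now consider any sequence of shapes whose $k$th member has width $\Theta(k)$ and can be built in time $2^{o(k)}$. Part (a) excludes a sampler for this sequence with running time $2^{o(W)}\operatorname{poly}(m,M)$. This applies, for example, to any fixed number of levels with equal branching. Under the hypothesis, the worst-case cost is thus $2^{\Theta(W)}$ up to polynomial factors.

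## 6 Concluding Remarks

Administrative boundaries are usually treated as a further burden on a sampler. When they are finely nested, they make the problem tractable. The number of districts, the tightness of the population constraint and the strength of the constraints in (2) then cease to be sources of exponential cost. For $\rho=1$, the distribution of seats can be computed without simulation.

Several questions remain. The graphs in Theorem 2 need not be planar, so planar maps may allow a better dependence on $W$. A practical version of the algorithm would have to use a small, well-chosen list of pieces, which Proposition 1 permits. It would also be useful to know how much the insertion of intermediate units changes partisan statistics. Finally, our results do not settle the unrestricted spanning tree distribution with many districts, even on the grid.

## Appendix A Proofs of Propositions

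### Proof of Lemma 1

(a) Each $Q_U(V)$ is connected. Hence an edge set is a nested forest exactly when, for each $U$, its edges of level $U$ are acyclic in $Q_U(V)$.

Let $F$ be a forest inside a nested spanning tree $T$, with plan $\xi$. For $X\in\xi$, the set $X\cap U$ is an intersection of two subtrees of $T$, so $F$ restricts to a nested tree on $X$. Replace this tree by any other nested tree on $X$. In each $Q_U(V)$, this replaces a subtree by another tree on the same vertices, which creates no cycle. All $\tau_\eta(\xi)$ choices therefore give nested forests, and there are no others.

(b) The districts of a nested plan form a tree under the deleted edges. Cutting off a leaf district leaves a subtree of $T$, which is nested, so we may repeat.

For the converse, use backward induction on the splits. Suppose that $X$ is cut from a nested tree on a region $Y$ at the edge $e$. Suppose also that $Y\setminus X$ has a nested tree in which all later districts are subtrees. Every unit meeting both $X$ and $Y\setminus X$ contains both ends of $e$. Joining the trees on $X$ and $Y\setminus X$ by $e$ therefore gives a nested tree on $Y$.

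(c) A county is a subtree of $T$. Deleting $j$ of its edges leaves $j+1$ parts. These lie in different districts, since the path in $T$ between any two of them contains a deleted edge. ∎

### Proof of Lemma 2

(a) The units containing $v$ form a chain. Their children that do not contain $v$ partition $V\setminus\{v\}$ into at most $W$ sets, which we call the *blocks around $v$*. Every unit avoiding $v$ lies within a block. Hence $(A,v)$ is a piece exactly when $A\setminus\{v\}$ is a union of blocks.

(b) A unit avoiding $v$ is connected in $T-v$, so it lies within one component of $T-v$.

(c) A unit that meets both $A'$ and $A''$ is divided by each of them, so it contains both $v$ and $u$. Its two connected parts are then joined by $vu$. For any other unit there is nothing to check. ∎

### Proof of Lemma 3

Part (a) is the cut criterion for the unique minimum spanning tree of the contracted graph $G/F$, with edges weighted by their rank.

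For (b), extend $F$ greedily within each $Q_U(V)$. This gives a nested spanning tree $T\supseteq F$, and we check that it satisfies the criterion in (a). Let $e\in T\setminus F$ have level $U$. Let $e'\neq e$, of level $U'$, join the two components of $T-e$. The unit $U'$ is connected in $T$ but not in $T-e$. It therefore contains both ends of $e$, so $U'\supseteq U$.

If $U'\ne U$, then $e'$ comes after $e$ by the choice of order. If $U'=U$, then $e'$ crosses the cut that $e$ defines in $Q_U(V)$, because every child of $U$ is connected in $T-e$. The cut criterion in $Q_U(V)$ again places $e'$ after $e$. ∎

### Proof of Proposition 1

Take a derivation of $(A,v,\sigma,p,c,t)$, where $\sigma=(\ell,\alpha)$. Let $T$ be the set of edges used by its rules, and let $F$ be the set of kept edges. Induction on the derivation gives the following facts.

- $T$ is a nested tree on $A$, by Lemma 2(c).
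- The component $X_v$ of $F$ containing $v$ has the letter $\sigma$ throughout. Moreover, $p=a(X_v)$ and $c=\mathbf 1\{\ell\in X_v\}$.
- Every other component $X$ has the letter $(\min X,a(X))$ throughout.
- The vector $t$ counts the other components, their seats, and the edges of $T\setminus F$ within counties.

For the third fact, recall that a terminal at $u$ requires $\ell\le u$. A closable symbol therefore has $\ell=\min X_v$ and $\alpha=a(X_v)$. By these facts and Lemma 1(c), a derivation of the start symbol produces a nested forest $F$ and writes the word of its plan.

Within such a derivation, consider a rule that joins $(A',v)$ to $(A'',u)$. Each rule adds an edge between the roots of its two children and inherits the root of the first child. Above the rule under consideration, no root lies in $A''$. Hence $vu$ is the only edge of $T$ leaving $A''$.

The conditions on cut edges are therefore exactly those of Lemma 3(a), and $T=T(F)$. The condition on the largest vertex shows that the pieces of the derivation form the decomposition of $T$. Thus $F$ determines the pieces, the type of each rule and the letters. These determine all remaining entries from the bottom up, so the map from derivations to forests is injective.

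Conversely, let $F$ be nested, and suppose that the decomposition of $T(F)$ lies in $\mathcal L$. Give each position its letter from the word of the plan. Keep the edges of $F$ and cut the other edges of $T(F)$. The ends of a kept edge have equal letters. The symbol below a cut edge is closable, and the edge passes the order test by Lemma 3(a). The symbol at $(V,1)$ is also closable, so we obtain a derivation.

The last assertion follows from Lemmas 3(b), 2(b) and 1(a). ∎

### Proof of Proposition 3

Let $\mathcal L$ consist of the pairs $(A,v)$ described in Lemma 2(b), as $T$ ranges over nested spanning trees. This list contains every piece used in the decomposition of a nested tree. Each component of $T-v$ is a district of a nested two-district plan, and there are at most $\Delta$ such components. Hence $|\mathcal L|\le m(2B+1)^\Delta$.

A piece $(A,v)$ belongs to $\mathcal L$ exactly when both $A$ and $(V\setminus A)\cup\{v\}$ meet every unit in a connected or empty set. This is necessary because both sets are subtrees of $T$. It is sufficient because both sets then have nested trees, by (1). Their union is nested, since a unit contained in neither set contains $v$.

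Membership can thus be tested in polynomial time. Every member with $|A|>1$ is the join of two smaller members. Repeated joining and testing therefore lists $\mathcal L$ in time polynomial in its size. The proof of Theorem 1 in Appendix C now applies to this list. ∎

### Proof of Proposition 4

Take a nested spanning tree that yields the plan. In each $Q_U(V)$, it induces a tree of maximum degree at most $\Delta$. A tree of this kind on $k\ge2$ vertices has an edge whose two sides each have at most $k(1-1/(2\Delta))$ vertices. Indeed, the largest branch at a centroid has between $(k-1)/\Delta$ and $k/2$ vertices.

Split each quotient tree recursively at such edges, and add the resulting unions of children as units. They are all connected in the original tree, so the plan remains nested. Along any chain, each old level is replaced by at most $2\Delta\ln m+1$ binary levels. ∎

### Proof of Proposition 5

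If $(A,v)$ is a piece, then $\{v\}$ and the blocks around $v$ show that $A$ is $(W+1)$-simple. Every set is $m$-simple. Together with Lemmas 1–3, this gives the claims about $\tau_L$.

A partition of $V$ into at most $L$ units forms, with its ancestors, a tree on at most $2L-1$ nodes. List these nodes in preorder, marking each as expanded, inside $A$ or outside $A$. This string determines $A$. There are therefore fewer than $9^L$ sets that are $L$-simple, and they can be enumerated.

Now build the grammar for the trivial hierarchy, whose units are $V$ and the singletons, while keeping the edge order of $\mathcal H$. For that hierarchy, every forest is nested and every rooted set is a piece. Let $\mathcal L$ consist of the rooted $L$-simple sets. By Proposition 1, the word of $\xi$ has $\tau_L(\xi)$ derivations, and the proof in Appendix C applies. ∎

### Proof of Theorem 2

(a) Assume that each variable $x$ occurs $c_x\ge1$ times, and put $P=6N'+1$. Create the following vertices.

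- For each literal of $x$, an *anchor* of population $P-c_x$. Join all the anchors in a path.
- For each variable $x$, a *blocker* of population $c_x$, adjacent to its two anchors.
- For each clause, a vertex of population $1$, adjacent to the anchors of its literals.
- A total of $\sum_xc_x-N'$ *fillers* of population $1$, adjacent to every anchor.

There are at most $3(N+N')$ of these vertices, and their total population is $2NP$.

Choose a leaf $v$ of the shape that attains the width. List $\{v\}$ and the $W$ blocks around $v$ so that each unit containing $v$ is the union of an initial segment. Pick a representative from each listed set. Identify the first representatives with the vertices above, placing the anchors first, and attach any unused representatives to the first anchor. Inside each block, add the edges of a tree in which every subunit is connected. All other vertices have population zero. Every unit is now connected.

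Two anchors together have population greater than $P$. Each district of a balanced plan therefore contains exactly one anchor, and its other representatives are adjacent to that anchor. The blocker of $x$ fills the district of one literal, and we declare that literal false. Every clause vertex must then lie with a true literal.

Conversely, given a satisfying assignment, attach each blocker to its false literal and each clause to one of its true literals. The fillers make up the remaining population exactly. These attachments, the anchor path, the edges to unused representatives and the trees inside the blocks form a nested spanning tree. Deleting the anchor path gives a balanced plan.

(b) Counting the independent sets of a bipartite graph $H$ is #P-hard (Provan and Ball, 1983). By adding isolated vertices, we may assume that each side has $k$ vertices, where $k$ is a power of two.

Give each vertex $x$ of $H$ population $0$. Attach to it a vertex $y_x$ of population $1$ and a vertex $z_x$ of population $2k$. On each side, join the vertices $y_x$ in a path. The nonsingleton units are the triples $\{x,y_x,z_x\}$, their unions over dyadic intervals of each path, and $V$. Ask for $2k+1$ districts of equal population.

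All the vertices $y_x$ must lie in one district $X$. A nested tree has only one edge between the two sides, and $X$ uses it, so no other district meets both sides. Each $x$ therefore lies either in $X$ or with $z_x$. Such a choice is a nested plan exactly when the vertices of $H$ in $X$ span at least one edge. The number of plans is thus $4^k$ minus the number of independent sets of $H$.

(c) The problem 3-Partition asks whether $3k$ integers strictly between $P/4$ and $P/2$, with sum $kP$, can be divided into $k$ groups of sum $P$. It is strongly NP-hard (Garey and Johnson, 1979).

Let $q$ be the least power of two with $q\ge3k$. Take the complete graph on $q^2$ vertices with a complete binary hierarchy. Its middle level has $q$ units of $q$ vertices each. Place the given integers in the first of these units, and place one vertex of population $P$ in each of the others. All other populations are zero. Put $n=k+q-1$.

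Any balanced plan solves the instance. Conversely, a solution divides the first middle unit into $k$ districts, and each other middle unit can form one district. At or above the middle level, every district lies within one unit, so there are at most $n-1$ splits. Below it, all splits occur inside the first middle unit, so there are at most $q-1\le n-1$. Every vertex set is connected. ∎

## Appendix B Analysis of the Particle System

We prove Proposition 2, regarding each particle as a derivation. For a derivation $d$ of $g$ that writes $x$, define

$$
\omega(d)=w(x)f_g(x)^{\rho-1},\qquad Z_g=\sum_{d\text{ of }g}\omega(d),\qquad \mu(d)=\omega(d)/Z_g .
$$

At the start symbol, $Z_g=Z$, and the word of a derivation drawn from $\mu$ has law $\pi$.

A *family* is a set $C$ of nonterminal derivations with pairwise disjoint scopes. Put $\mu(C)=\prod_{c\in C}\mu(c)$. Let $p_g(C)$ be the probability that a derivation of $g$ drawn from $\mu$ contains every member of $C$ as a subderivation. A derivation counts as a subderivation of itself.

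**Step 1: substitution.** Fix symbols $g_1,\dots,g_k$ with disjoint scopes. Let $\mathcal B$ be a set of families, each consisting of one derivation of every $g_j$. We claim that

$$
\sum_{C\in\mathcal B}p_g(C)\le\Bigl(\sum_{C\in\mathcal B}\mu(C)\Bigr)^{1/\max(1,\rho)}. \tag{3}
$$

We may assume that these scopes lie inside that of $g$. Write a word of $g$ as $(y,x)$, where $x=(x_1,\dots,x_k)$ is its part on the scopes of the $g_j$. Let $F(y)$ count the partial derivations of $g$ that write $y$ and leave exactly $g_1,\dots,g_k$ unexpanded. Put $h(x)=\prod_jf_{g_j}(x_j)$, and let $b(x)\le h(x)$ count the members of $\mathcal B$ that write $x$. Sums below omit terms with a zero count.

Filling in the unexpanded symbols shows that $f_g(y,x)\ge F(y)h(x)$. With $\Phi=\sum_yw(y)F(y)^\rho$, it follows that $Z_g\ge\Phi\prod_jZ_{g_j}$. Write $p$ and $\nu$ for the two sums in (3). Then

$$
Z_g\,p=\sum_{y,x}w(y)w(x)F(y)b(x)f_g(y,x)^{\rho-1},
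\qquad
\nu\prod_jZ_{g_j}=\sum_xw(x)b(x)h(x)^{\rho-1}.
$$

If $\rho\le1$, then $f_g^{\rho-1}\le(Fh)^{\rho-1}$, so $Z_gp\le\Phi\nu\prod_jZ_{g_j}\le Z_g\nu$. If $\rho>1$, Hölder's inequality and $b^\rho\le bh^{\rho-1}$ give

$$
Z_gp\le Z_g^{1-1/\rho}\Bigl(\Phi\sum_xw(x)b(x)^\rho\Bigr)^{1/\rho}\le Z_g\,\nu^{1/\rho}.
$$

**Step 2: good derivations.** Call a derivation of $g$ *regular* if $p_g(C)\le K^{|C|}\mu(C)$ for every family $C$ of its subderivations. Call it *good* if all its subderivations are regular. For $\rho\le1$, inequality (3) shows that every derivation is good.

For $\rho>1$, put $\delta=K^{-1/(\rho-1)}=(\varepsilon/2R)^{\rho+1}$. Fix $k\ge1$ symbols, and let $\mathcal B$ consist of the families on these symbols that violate the regularity bound for $g$. Then (3) gives $p^\rho\le\nu\le K^{-k}p$, so $p\le\delta^k$. Summing over sets of symbols, the irregular derivations of $g$ have $\mu$-mass at most

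$$
(1+\delta)^R-1\le2R\delta\le(\varepsilon/2R)^\rho .
$$

By (3) with $k=1$, a derivation of the start symbol contains an irregular derivation of $g$ with probability at most $\varepsilon/2R$. It is therefore good with probability at least $1-\varepsilon/2$.

**Step 3: second moments.** Suppose that $N(d)$ of the particles of $g$ equal $d$, and put

$$
z(d)=\frac{\hat Z_gN(d)}{S\,\omega(d)}.
$$

Terminals have $z=1$. If $d$ has children $d'$ and $d''$, put $\bar z(d)=z(d')z(d'')$. The candidates equal to $d$ have total weight $\omega(d)\bar z(d)$, so $\hat Z_g/Z_g=\sum_d\mu(d)\bar z(d)$.

Condition on all draws made before $g$. For derivations $d$ and $\tilde d$ of $g$, the multinomial moments give

$$
\mathbb E[z(d)\mid\text{past}]=\bar z(d),
$$

$$
\mathbb E[z(d)z(\tilde d)\mid\text{past}]\le\bar z(d)\bar z(\tilde d)+\mathbf 1\{d=\tilde d\}\,\frac{\bar z(d)\hat Z_g}{S\,\omega(d)}. \tag{4}
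$$

Generate the draws at each symbol from a separate independent seed. The quantities at $g$ depend only on the seeds of symbols whose scopes lie within that of $g$. Quantities on disjoint scopes are thus independent, and induction gives $\mathbb E z(d)=\mathbb E\bar z(d)=1$.

Put $\beta(d)=\mathbb E[\bar z(d)\hat Z_g]/Z_g$. We claim that any two families $C_1$ and $C_2$ satisfy

$$
\mathbb E\Bigl[\prod_{d\in C_1}z(d)\prod_{d\in C_2}z(d)\Bigr]\le\sum_C\prod_{c\in C}\frac{\beta(c)}{S\mu(c)}. \tag{5}
$$

The sum runs over families $C$, including the empty one, in which every member is a subderivation both of a member of $C_1$ and of a member of $C_2$.

We use induction on the total number of rules in the two families. The claim is trivial when both are empty. Otherwise, let $g$ be the last symbol processed among those of their members. Each family contains at most one derivation of $g$. Conditioning on the past replaces each such derivation by its nonterminal children, and the induction hypothesis bounds the resulting term.

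An additional term arises from (4) only when both families contain the same derivation $d$ of $g$. All their other members have scopes disjoint from that of $g$. By independence, this term equals $\beta(d)/(S\mu(d))$ times the expectation for $C_1\setminus\{d\}$ and $C_2\setminus\{d\}$. By induction, it is bounded by the part of (5) with $d\in C$. The first term is bounded by the part with $d\notin C$. This proves (5).

**Step 4: bounding $\beta$.** Let $d$ be a good nonterminal derivation of $g$. We have

$$
\beta(d)=\sum_{\tilde d}\mu(\tilde d)\,\mathbb E[\bar z(d)\bar z(\tilde d)].
$$

Apply (5) to the nonterminal children of $d$ and $\tilde d$, and then use regularity. With $C$ ranging over families of proper subderivations of $d$, this gives

$$
\beta(d)\le\sum_Cp_g(C)\prod_{c\in C}\frac{\beta(c)}{S\mu(c)}\le\sum_C\prod_{c\in C}\frac{K\beta(c)}S .
$$

Let $H(d)$ be the last sum taken over families of all subderivations of $d$, so that $H=1$ at terminals. The display says that $\beta(d)\le H(d')H(d'')$. Hence

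$$
H(d)=H(d')H(d'')+K\beta(d)/S\le(1+K/S)\,H(d')H(d'').
$$

A derivation of the start symbol has $m+1$ leaves, so it has $m-1$ rules below the top one. If it is good, then

$$
\beta(d)\le(1+K/S)^{m-1}\le e^{\varepsilon/2}.
$$

**Step 5: conclusion.** By the Cauchy–Schwarz inequality, the algorithm outputs $d$ with probability

$$
\mathbb E\Bigl[\frac{\omega(d)\bar z(d)}{\hat Z}\Bigr]\ge\frac{\omega(d)\,(\mathbb E\bar z(d))^2}{\mathbb E[\bar z(d)\hat Z]}=\frac{\mu(d)}{\beta(d)}.
$$

By Steps 2 and 4, the total variation distance is at most $\varepsilon/2+(1-e^{-\varepsilon/2})\le\varepsilon$.

Next let $Y=\sum_{d\text{ good}}\mu(d)\bar z(d)$, so that $0\le Y\le\hat Z/Z$. Then $\mathbb EY\ge1-\varepsilon/2$ and

$$
\mathbb EY^2\le\mathbb E[Y\hat Z/Z]\le e^{\varepsilon/2}\le1+\varepsilon .
$$

Hence $\mathbb E(Y-1)^2\le2\varepsilon$. Since $\mathbb E[\hat Z/Z-Y]\le\varepsilon/2$, we obtain

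$$
\mathbb E|\hat Z/Z-1|\le\sqrt{2\varepsilon}+\varepsilon/2\le2\sqrt\varepsilon .
$$

Finally, let $\rho=1$ and $S=1$. Induction gives $\hat Z_g=Z_g$. Each rule is chosen with probability $Z_{g'}Z_{g''}/Z_g$, independently of the particles of its two children. Those two particles are independent of each other. By induction, the particle of $g$ has law $\mu$. ∎

## Appendix C Computational Complexity

We now prove Theorem 1. List all pieces by Lemma 2(a), and build the grammar. It has size $R\le4^W(mM)^{O(r)}$, and pruning it decides whether $Z>0$. By Proposition 1, the law in Proposition 2 is the target (2). Proposition 2 then gives part (a).

For part (b), apply Proposition 2 with $\varepsilon^2/64$ in place of $\varepsilon$. By Markov's inequality, $\hat Z$ has relative error at most $\varepsilon$ with probability at least $3/4$. Taking the median of independent runs raises this probability as needed. The probability of a set of tallies is $Z'/Z$, where $Z'$ is obtained by setting $\phi_0$ to zero outside the set. It therefore suffices to estimate both constants to relative error $\varepsilon/3$.

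Real arithmetic is not needed. Compute each candidate weight and each total in floating point with relative error $\gamma$. All of these quantities are positive. As long as the rounded and exact algorithms hold the same particles, their weights agree to relative error $O(m\gamma)$. Their at most $RS$ draws can thus be coupled to agree except with probability $O(mRS\gamma)$. A precision of $O(\log(mRS/\varepsilon))$ digits suffices, after decreasing $\varepsilon$ by a constant factor.

For part (c), the recursion $Z_g=\sum_{g\to(g',g'')}Z_{g'}Z_{g''}$ involves only rational numbers of polynomial length. Grouping the rules of the start symbol by their tally gives the exact law of $t(\xi)$. Each draw in Algorithm 1 has rational probabilities and can be made exactly from fair bits in expected polynomial time. ∎
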